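\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\pmo}{\{-1,1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\hfill\rule{1ex}{1.5ex}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\title{The price of polynomial time in agnostic boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An agnostic weak learner uses $m$ examples to find a hypothesis, from a class
of VC dimension $d$, whose correlation with the labels is at least $\gamma$
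times that of the best reference function, minus $\eps_0$. Recent boosters use
such a learner to approach the best reference error $\opt$ with nearly optimal
sample complexity, but their running time is not polynomial in all of these
parameters. We show that this is unavoidable. Let $\theta=\gamma-\eps_0$. For
any fixed ratio $\eps_0/\gamma\in(0,1)$, and $m$ and $d$ not too small, the
number of calls to the weak learner needed to reach error $\opt+\eps$ is
$(1/\eps)^{\Theta(\min\{m,\,d/\theta^2\})}$. We also find the exact limit of
polynomial time. Error $(\gamma/\theta)\opt+\eps$ can be reached efficiently
from $O(d/(\theta\eps)^2)$ examples, while any smaller factor in place of
$\gamma/\theta$ requires exponentially many calls.
\end{abstract}

\section{Introduction}

Boosting turns a learner that is slightly better than random guessing into one
of arbitrarily high accuracy, at a polynomial cost in both examples and
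time~\citep{schapire,freund}. This classical guarantee assumes that the labels
come from a function in a reference class. In the agnostic setting the labels
are arbitrary, and the aim is to approach the error $\opt$ of the best
reference function. It is not obvious that this can also be done at a
polynomial cost.

Agnostic boosting was introduced by \citet{blm}. In the formulation that is
now common, the weak learner uses $m$ examples and achieves correlation at
least $\gamma$ times the best possible, minus a slack $\eps_0$. Many efficient
boosters are known for this and related
definitions~\citep{gavinsky,kmv,kk,feldman,bchm,gs24,gs25}. In all of them the
slack survives in the final guarantee. The method of \citet{kk}, for example,
reaches error $\opt+O(\eps_0/\gamma)+\eps$, and that of \citet{feldman} reaches
$(\gamma/\theta)\opt+\eps$, where $\theta=\gamma-\eps_0$. Later work has
concentrated on the number of examples. \citet{gs24} reduced its dependence on
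the accuracy to $1/\eps^3$, and \citet{gs25} reduced it to $1/\eps^2$ when
additional unlabeled data are available.

\citet{dhps} showed that the slack is not a statistical obstacle. Whenever
$\theta>0$ and the weak hypotheses come from a class of VC dimension $d$, their
booster reaches error $\opt+\eps$ from $\tilde O(d/(\theta\eps)^2)$ examples,
and they proved that this is optimal up to logarithmic factors. Their algorithm
takes exponential time. \citet{dhp} obtained nearly optimal sample complexity
in time polynomial in the sample size, but only when the other parameters are
held fixed. This leaves a basic question. Can a booster reach $\opt+\eps$ in
time polynomial in all of the parameters? If not, what can be reached?

Earlier lower bounds do not decide this. The bound of \citet{freund} on the
number of calls to the weak learner is only polynomial. \citet{gavinsky} proved
a limit on the accuracy of a restricted family of boosters, but the algorithms
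just described get past it by relabeling examples. Hardness results for the
agnostic learning of particular classes are relevant when $\eps_0/\gamma$ tends
to $1$, because an algorithm for noise-free data tolerates a vanishing amount
of noise. They do not address weak learners that tolerate a constant fraction
of arbitrary labels.

In this paper, we answer both questions for boosters that use the weak learner
as a black box. For every fixed ratio $\eps_0/\gamma$, reaching $\opt+\eps$
requires $(1/\eps)^{\Omega(\min\{m,d/\theta^2\})}$ calls. This holds even if the
booster may invent, repeat and relabel examples, and has unlimited computation
and an enormous sample. We give a booster that matches this exponent, and uses
$O(d/(\theta\eps)^2)$ examples with no logarithmic factors. We also show that
Feldman's factor $\gamma/\theta$ is the exact limit of polynomial time. Any
smaller factor requires exponentially many calls, while $\gamma/\theta$ itself
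can be reached efficiently, again from $O(d/(\theta\eps)^2)$ examples.

Our methods also apply when the weak hypotheses are unrestricted. In that case,
\citet[Remark~2.1]{bhkt} observed that known efficient boosters multiply the
weak learner's sample size by the inverse square of its advantage, although
the inverse of the advantage suffices with unlimited time. They asked whether
an efficient booster can achieve the smaller overhead. We show that it can for
agnostic weak learners: at any fixed accuracy and fixed $\eps_0/\gamma$,
$O(m/\theta+1/\theta^2)$ examples suffice in polynomial time. We do not treat
the case they considered, in which the weak learner is only guaranteed to work
on noise-free data.

The idea of the lower bound is that a weak learner owes the booster nothing
until it is shown labels that are well correlated with a reference function.
Our weak learner hides that function until then, so the booster has to find
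such labels by luck. The booster could improve its odds by submitting a few
points many times each. But on distributions that produce many repetitions,
the weak learner can meet its guarantee by memorizing, which reveals nothing.
The upper bounds use the converse fact that memorizing is of little use on a
set of many more than $m/\theta$ points. On such a set, the weak learner must
fail for most labelings, and each failure is evidence that the labeling is far
from the reference class.

\section{Preliminaries and main results}

Let $X$ be a finite or countable domain. For a distribution $D$ on
$X\times\pmo$ and a function $h:X\to[-1,1]$, write
\[
\corr_D(h)=\E_{(x,y)\sim D}[y\,h(x)],\qquad
\err_D(h)=\frac{1-\corr_D(h)}{2}.
\]
Thus $\err_D(h)$ is the probability of a mistake when we predict a random sign
with mean $h(x)$. For a nonempty {\em reference class} $F\subseteq\pmo^X$, let
$\opt_D=\inf_{f\in F}\err_D(f)$. We write $[N]=\{1,\ldots,N\}$,
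$z_+=\max\{z,0\}$, and $\clip(z)$ for the point of $[-1,1]$ nearest to $z$.

Let $0<\eps_0<\gamma\le 1$ and $0<\delta_0<1$, let $m$ be a positive integer,
and let $d$ be a positive integer or $\infty$. A {\em weak learner} for $F$
with these parameters is a possibly randomized map $W$ from
$(X\times\pmo)^m$ into a class $H\subseteq\pmo^X$ of VC dimension at most $d$
such that, for every distribution $D$,
\[
\Pr_{S\sim D^m}\left[\corr_D(W(S))\ge
\gamma\sup_{f\in F}\corr_D(f)-\eps_0\right]\ge 1-\delta_0 .
\]
This is the definition used by \citet{dhp}. We set
\[
\rho=\frac{\eps_0}{\gamma},\quad \theta=\gamma-\eps_0,\quad
\alpha=1-\delta_0,\quad
\mu=\min\left\{m,\frac{d}{\theta^2}\right\},\quad
k=\min\left\{\frac m\theta+\frac1{\theta^2},\frac d{\theta^2}\right\}.
\]
Note that $\gamma/\theta=1/(1-\rho)$. Constants in $O(\cdot)$ may depend on
$\delta_0$.

A {\em booster} knows $X$ and the parameters, but not $F$ or $H$. It receives
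$n\ge1$ independent examples from $D$ and the point $x$ of a further
independent example $(x,y)$, and it predicts $y$. It may call $W$ on any $m$
labeled points, supplying any random bits that $W$ uses, and it may evaluate
the returned hypotheses anywhere. Calls may be made before or after $x$ is
seen, and all of them are counted. It is a {\em $(C,\eps)$-booster} if, for
every $X$, $F$, $W$ and $D$, its probability of a mistake is at most
\[
C\cdot\opt_D+\eps .
\]
Its sample size and its bound on the number of calls may not depend on $X$. In
bounds on time, a call costs $m$ steps, and an arithmetic operation, a random
draw or an evaluation of a weak hypothesis costs one. This is a guarantee on
expected error. An algorithm whose output has error at most
$C\cdot\opt_D+\eps/2$ with probability $1-\eps/2$ satisfies it, so the lower
bound covers high-probability guarantees too.

Our first theorem is the lower bound.

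\begin{theorem}
\label{t:lower}
Fix $\rho,\delta_0\in(0,1)$ and $1\le C<1/(1-\rho)$. There are constants
$c_1,c_2>0$ and $\eps_1\in(0,1/4]$ such that the following hold whenever
$\eps_0=\rho\gamma$, $\eps\le\eps_1$ and
\begin{equation}
\label{e:range}
\min\{\gamma^2m,\,d\}\ \ge\ c_1\ln\frac{\ln(4n/\eps)}{\gamma}.
\end{equation}
\begin{itemize}
\item[(a)] Every $(C,\eps)$-booster with $n$ examples needs at least
$e^{c_2\mu}$ calls.
\item[(b)] Every $(1,\eps)$-booster with $n$ examples needs at least
$(1/\eps)^{c_2\mu}$ calls.
\end{itemize}
Both statements hold even if $F$ is a single function and $W$ is deterministic.
\end{theorem}

Condition~\eqref{e:range} allows the sample size to be doubly exponential in
its left-hand side. Taking $\gamma=1$ and $m=d\to\infty$ shows that no booster
with a factor below $\gamma/\theta$ runs in polynomial time. Letting
$\gamma\to0$ shows that an exponential dependence on $1/\theta^2$ is also
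necessary.

The next theorem shows that both exponents are of the right order.

\begin{theorem}
\label{t:exact}
For all values of the parameters and all $\eps\le1/2$, there is a
$(1,\eps)$-booster that uses $O(k/\eps^2)$ examples, makes
$k^{O(1)}(1/\eps)^{O(\mu)}$ calls, and runs in time $m\,(1/\eps)^{O(k)}$.
\end{theorem}

Under the conditions of Theorem~\ref{t:lower}, the number of calls needed to
reach $\opt_D+\eps$ is therefore $(1/\eps)^{\Theta(\mu)}$. The exponent of the
running time is also of optimal order when $\theta$ is a constant, or when $m$
is at least of order $d/\theta^2$, the usual sample size for learning by
empirical risk minimization over $H$. In the remaining cases our upper and
lower exponents for time differ by a factor of at most $O(1/\theta)$.

The last theorem shows that the range of $C$ in Theorem~\ref{t:lower} cannot
be extended.

\begin{theorem}
\label{t:poly}
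For all values of the parameters and all $\eps\le1/2$, there are
$(\gamma/\theta,\eps)$-boosters that use
\begin{itemize}
\item[(a)] $O\big(d/(\theta\eps)^2\big)$ examples, if $d<\infty$;
\item[(b)] $O\Big(\frac{\gamma^2}{\theta^2}
\big(\frac{m}{\theta\eps^3}+\frac{1}{\theta^2\eps^4}\big)\Big)$ examples, even
if $d=\infty$.
\end{itemize}
Each runs in time polynomial in $m$ and the stated number of examples.
\end{theorem}

\section{Proof of Theorem~\protect\ref{t:lower}}

Our weak learner will memorize labels on a set of points and predict a constant
elsewhere. Call $a:[M]\to\pmo$ {\em $\ell$-simple} if it differs from a
constant function on at most $\ell$ points. The $\ell$-simple functions have VC
dimension of order $\ell$. However, a weak learner needs only a $\gamma$
fraction of their correlation, and a much smaller class provides this. As is
usual in lower bounds for boosting~\citep{freund,lr}, the class is chosen at
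random. Appendix~\ref{a:base} contains the proof.

\begin{lemma}
\label{l:base}
There is an absolute constant $c_3$ with the following property. Let
$\gamma,g\in(0,1]$, let $\ell$ and $M$ be positive integers, and let
$J=\lceil 20\,\ell\ln(2M)/(\gamma g)^2\rceil$. There is a class
$G\subseteq\pmo^{[M]}$ of VC dimension at most $c_3(\gamma^2\ell+\ln J)$ and,
for every $\ell$-simple $a$, a set $G_a\subseteq G$ such that
\begin{itemize}
\item $|G_a|\le J+2$, and $G_a$ contains both constant functions, and
\item some convex combination of $G_a$ is within $\gamma g$ of $\gamma a$ at
every point.
\end{itemize}
\end{lemma}

The construction has a threshold $\tau\in(0,\rho)$, which we will choose as a
function of $\rho$ and $C$. Let $L=\min\{\gamma^2m,d\}$, and set
\[
g=\frac{\rho-\tau}{7},\quad
\delta=\frac{\delta_0}{4},\quad
t=\left\lceil\frac{4}{(\delta g)^2}\right\rceil,\quad
\ell=\left\lfloor\frac{L}{\gamma^2\max\{3,2c_3\}}\right\rfloor,\quad
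s=\left\lfloor\frac{\delta g\ell}{t}\right\rfloor,\quad
M=\left\lceil\frac n\eps\right\rceil .
\]
Here $g$, $\delta$ and $t$ are constants. Take $X=[M]$, and fix $J$, $G$ and
the sets $G_a$ from Lemma~\ref{l:base}.

By~\eqref{e:range}, $L\ge c_1/2$. Since $\ell\le L/\gamma^2$ and
$2M\le4n/\eps$,
\[
\ln J\le\ln L+4\ln\frac{\ln(4n/\eps)}{\gamma}+\ln\frac{21}{g^2}
\le\ln L+\frac{4L}{c_1}+\ln\frac{21}{g^2}.
\]
Also, $L/\gamma^2\ge(1-\rho)^2\mu$. Taking $c_1$ large enough, we may therefore
assume that $s$ exceeds any given constant, that $s\ge c_4\mu$ for a constant
$c_4>0$, and that
\begin{equation}
\label{e:large}
c_3\ln J+1\le L/2,\qquad
4e^{-sg^2/2}\le\delta,\qquad
2(2J+5)e^{-Lg^2/24}\le\delta .
\end{equation}

\begin{definition}
For $f:[M]\to\pmo$, the learner $W_f$ splits its $m$ examples into a part $S_1$
of size $\ell$, a part $S_2$ of size $s$, and the remainder $S_3$, which has
size at least $m/3$. It then does the following.
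\begin{enumerate}
\item Let $A$ be the set of points that occur at least $t$ times in $S_1$. For
$b\in\pmo$, let $a_b$ predict the majority label in $S_1$ at each point of $A$,
and $b$ elsewhere.
\item Let $I$ index the first occurrence in $S_2$ of each point outside $A$,
and let
\[
Z=\frac1s\left(\sum_{i\in I}y_if(x_i)-\Big|\sum_{i\in I}y_i\Big|\right).
\]
\item The candidates are the members of $G_{a_1}\cup G_{a_{-1}}$, together with
$f$ if $Z\ge\tau$. Return the candidate with the largest empirical correlation
on $S_3$.
\end{enumerate}
Ties are broken by a fixed rule. Say that a call {\em opens} if $Z\ge\tau$. Let
$W_0$ be the same algorithm with $f$ never added to the candidates.
\end{definition}

The algorithm $W_0$ does not depend on $f$, and it agrees with $W_f$ on every
call that does not open.

\begin{lemma}
\label{l:valid}
For every $f$, $W_f$ is a weak learner for $\{f\}$ with parameters
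$\gamma,\eps_0,\delta_0,m,d$.
\end{lemma}
\begin{proof}
The outputs lie in $G\cup\{f\}$. Adding one function raises the VC dimension by
at most one, so this class has VC dimension at most
$c_3\gamma^2\ell+c_3\ln J+1\le L\le d$.

Fix $D$. Let $p_x$ be the probability of $x$, and let $\eta_x=\E[y\mid x]$. We
identify four events, each of which fails with probability at most $\delta$.

First, condition on the points of $S_1$. For $x\in A$, Hoeffding's inequality
shows that the majority label has sign opposite to $\eta_x$ with probability at
most $e^{-t\eta_x^2/2}$. Since $2|\eta|e^{-t\eta^2/2}\le2/\sqrt t\le\delta g$ for
all $\eta$, Markov's inequality shows that, with probability at least
$1-\delta$,
\begin{equation}
\label{e:memorize}
\sum_{x\in A}p_x\eta_xa_b(x)\ \ge\ \sum_{x\in A}p_x|\eta_x|-g .
\end{equation}

Second, call an example of $S_2$ {\em dropped} if its point is outside $A$ and
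its index is not in $I$. For every $p\in[0,1]$,
\[
p\,\Pr[\Bin(\ell,p)<t]
=\sum_{j=0}^{t-1}\frac{j+1}{\ell+1}\,\Pr[\Bin(\ell+1,p)=j+1]\le\frac t\ell .
\]
Hence $\E\sum_{x\notin A}p_x^2\le t/\ell$. The number of dropped examples is at
most the number of pairs in $S_2$ that share a point outside $A$, so its mean
is at most $s^2t/\ell\le\delta gs$. With probability at least $1-\delta$, at
most $gs$ examples are dropped.

Third, condition on $S_1$, and let
\[
u=\sum_{x\notin A}p_x\eta_xf(x),\qquad v=\sum_{x\notin A}p_x\eta_x .
\]
By Hoeffding's inequality and~\eqref{e:large}, with probability at least
$1-\delta$, the averages over $S_2$ of $yf(x)1_{x\notin A}$ and
$y1_{x\notin A}$ are within $g$ of $u$ and $v$. The second and third events
together imply
\begin{equation}
\label{e:gate}
Z\ge u-|v|-4g .
\end{equation}

Fourth, there are at most $2J+5$ candidates, and they are determined by $S_1$
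and $S_2$. By Hoeffding's inequality and~\eqref{e:large}, with probability at
least $1-\delta$, all of their correlations are estimated on $S_3$ to within
$\gamma g/2$. The output is then within $\gamma g$ of the best candidate.

Suppose that all four events hold. One of the constant functions has
nonnegative correlation. So if the call opens, the best candidate has
correlation at least $\max\{\corr_D(f),0\}\ge\gamma\,\corr_D(f)$. If the call
does not open, choose $b$ with $bv=|v|$. By~\eqref{e:memorize}
and~\eqref{e:gate},
\[
\corr_D(a_b)\ \ge\ (\corr_D(f)-u)-g+|v|\ \ge\ \corr_D(f)-\tau-5g .
\]
The function $a_b$ is $\ell$-simple, so some member of $G_{a_b}$ has
correlation at least $\gamma\,\corr_D(a_b)-\gamma g$. In either case the output
has correlation at least
$\gamma(\corr_D(f)-\tau-7g)=\gamma\,\corr_D(f)-\eps_0$.
\end{proof}

We now choose the reference function and the labels at random. Let $\nu$ be a
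distribution on $\pmo^2$ whose second coordinate is uniform. Draw the pairs
$(f(x),Y(x))$, for $x\in[M]$, independently from $\nu$, and let $D$ be uniform
on $\{(x,Y(x)):x\in[M]\}$.

\begin{lemma}
\label{l:couple}
Suppose that, conditioned on any value of the function $Y$, every fixed call
opens with probability at most $\pi$. If a $(C',\eps)$-booster uses $n$
examples and at most $Q$ calls, then
\[
Q\pi\ \ge\ \frac12-C'\,\Pr[f(1)\ne Y(1)]-\frac{3\eps}{2}.
\]
\end{lemma}
\begin{proof}
Run the booster with $W_0$, stopping it with an arbitrary prediction if it
attempts more than $Q$ calls. With probability at least $1-n/M\ge1-\eps$, the
test point $x$ is not in the training sample. In that case $Y(x)$ is a uniform
sign independent of everything that the booster sees. This run therefore makes
a mistake with probability at least $(1-\eps)/2$.

Now condition on $Y$, the training sample, the test point and the booster's
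random bits. This fixes all of the calls in the run with $W_0$, and it reveals
nothing about $f$ beyond what $Y$ does. With probability at least $1-Q\pi$,
none of these calls opens, and then the run with $W_f$ is identical. Averaged
over $f$ and $Y$, the probability of a mistake with $W_f$ is thus at least
$(1-\eps)/2-Q\pi$. By Lemma~\ref{l:valid} it is at most $C'\,\E[\opt_D]+\eps$,
and $\E[\opt_D]=\Pr[f(1)\ne Y(1)]$.
\end{proof}

Each part of the theorem comes from one choice of $\nu$. In both, we use the
fact that, for any fixed call, the points indexed by $I$ are distinct and
number at most $s$. The values of $f$ on these points are therefore
independent given $Y$.

For part (a), choose $r\in(0,\rho)$ with $C(1-r)<1$. Let $\tau=(r+\rho)/2$, and
require that $\eps_1\le(1-C(1-r))/4$. Under $\nu$, let $f(x)=Y(x)$ with
probability $(1+r)/2$, independently of $Y(x)$. Whatever labels a call uses,
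each term $y_if(x_i)$ has conditional mean at most $r$. Since
$sZ\le\sum_{i\in I}y_if(x_i)$, Hoeffding's inequality allows us to take
$\pi=e^{-s(\tau-r)^2/2}$. Lemma~\ref{l:couple} gives
\[
Q\pi\ \ge\ \frac{1-C(1-r)}{2}-\frac{3\eps}{2}\ \ge\ \frac{\eps_1}{2}.
\]
As $s$ is large and $s\ge c_4\mu$, this proves part (a).

For part (b), let $\tau=\rho/2$. Under $\nu$, let $f(x)=1$ when $Y(x)=1$, and
let $f(x)=-1$ with probability $4\eps$ when $Y(x)=-1$. Then
$\Pr[f(1)\ne Y(1)]=1/2-2\eps$. For any call,
\[
sZ\ \le\ \sum_{i\in I}y_i\big(f(x_i)-1\big)\ \le\ 2\,\big|\{i\in I:f(x_i)=-1\}\big| .
\]
So a call opens only if $f$ equals $-1$ on at least $\rho s/4$ of the points
indexed by $I$. By a union bound over subsets of $I$, this has probability at
most $2^s(4\eps)^{\rho s/4}$, which is at most $\eps^{\rho s/8}$ if $\eps_1$ is
small enough. Lemma~\ref{l:couple}, with $C'=1$, gives
\[
Q\ \ge\ \frac\eps2\,(1/\eps)^{\rho s/8}\ \ge\ (1/\eps)^{\rho s/16}
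\]
once $s\ge32/\rho$. This proves part (b).

\section{Proof of Theorem~\protect\ref{t:exact}}

We use the standard chaining bound on Rademacher averages
\citep[see][Section~8.3]{vershynin}. There is an absolute constant $c_5$ such
that, if a nonempty set $V\subseteq\pmo^N$ has VC dimension at most $d\ge1$ and
$\sigma$ is uniform on $\pmo^N$, then
\begin{equation}
\label{e:rad}
\E\max_{v\in V}\Big|\sum_{i=1}^N\sigma_iv_i\Big|\le c_5\sqrt{dN}.
\end{equation}

We begin by bounding how well the weak learner can fit random labels. Applying
a weak learner to the uniform distribution on a finite set is also how the
overhead of inefficient boosting is bounded in~\citep{bhkt}.

\begin{lemma}
\label{l:null}
Fix points $x_1,\ldots,x_N$. Let $\sigma$ be uniform on $\pmo^N$, let
$D_\sigma$ be the distribution of $(x_i,\sigma_i)$ for a uniform $i\in[N]$, and
let $S\sim D_\sigma^m$. Then
\[
\E\big[\corr_{D_\sigma}(W(S))_+\big]\ \le\
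\psi(N):=\min\left\{\frac mN+\frac1{\sqrt N},\ c_5\sqrt{\frac dN}\right\}.
\]
\end{lemma}
\begin{proof}
The second bound follows from~\eqref{e:rad}. For the first, condition on the
sampled indices, their labels, and the random bits of $W$. This fixes $h=W(S)$.
The sampled indices contribute at most $m$ to $\sum_i\sigma_ih(x_i)$. The other
terms are independent uniform signs, so their sum has expected absolute value
at most $\sqrt N$.
\end{proof}

The next lemma turns an upper bound on the best correlation into a learner. It
builds on the forecaster of \citet{cover} and its implementation by random
playout~\citep{cs}, which require a potential that changes little when one
label is flipped. A potential built from a black box need not have this
property. We avoid the requirement by overriding a label whenever its influence
is large. Overriding influential coordinates is also the method of \citet{emm}
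for computational concentration of measure. \citet{vadhan} and \citet{kl} gave
earlier reductions from learning to the refutation of random labels, with a
polynomial increase in sample size. The reduction below has no such increase.

\begin{lemma}
\label{l:forecast}
Suppose that a randomized procedure maps $x\in X^N$ and $\sigma\in\pmo^N$ to a
number in $[-BN,BN]$, and that its mean $\Phi_x(\sigma)$ satisfies, for every
$x$,
\[
\Phi_x(\sigma)\ge\sup_{f\in F}\sum_{i=1}^N\sigma_if(x_i)-aN
\ \text{ for all }\sigma,
\qquad
2^{-N}\sum_\sigma\Phi_x(\sigma)\le bN .
\]
For every $\zeta>0$ there is a learner that, given $N-1$ examples from any $D$,
produces a random $h:X\to[-1,1]$ with
\[
\E[\corr_D(h)]\ge\sup_{f\in F}\corr_D(f)-a-b-\zeta .
\]
Each evaluation of $h$ runs the procedure $O(N\lceil BN/\zeta\rceil^2)$ times.
\end{lemma}
\begin{proof}
Suppose first that $x_1,\ldots,x_N$ are known and that labels $y_1,\ldots,y_N$
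are revealed one at a time. We construct predictions $\hat y_j$ and surrogate
labels $\sigma_j$. Let $U_j(\sigma_1,\ldots,\sigma_j)$ be the average of
$\Phi_x$ over the remaining signs, and let
\[
\Delta_j=\tfrac12\big(U_j(\sigma_1,\ldots,\sigma_{j-1},1)
-U_j(\sigma_1,\ldots,\sigma_{j-1},-1)\big).
\]
Then $U_j-U_{j-1}=\sigma_j\Delta_j$, so
$\sum_j\sigma_j\Delta_j=\Phi_x(\sigma)-U_0$ however the signs are chosen.

At step $j$, average $\lceil BN/\zeta\rceil^2$ independent unbiased estimates of
$\Delta_j$, each obtained from two runs of the procedure on random completions.
The result $z_j$ satisfies $\E|z_j-\Delta_j|\le\zeta$. Predict
$\hat y_j=\clip(z_j)$. When $y_j$ is revealed, set
\[
\sigma_j=\begin{cases}y_j&\text{if }|z_j|\le1,\\
-\sign(z_j)&\text{otherwise.}\end{cases}
\]
We claim that, for both $w\in\pmo$,
\begin{equation}
\label{e:step}
y_j(\hat y_j-w)\ \ge\ \sigma_j(z_j-w).
\end{equation}
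If $|z_j|\le1$, the two sides are equal. If $z_j>1$, the left side is
$y_j(1-w)\ge w-1$, and the right side is $w-z_j<w-1$. The case $z_j<-1$ is
symmetric. Summing~\eqref{e:step} with $w=f(x_j)$ gives, for every $f\in F$,
\begin{align*}
\sum_jy_j\hat y_j-\sum_jy_jf(x_j)
&\ge\Phi_x(\sigma)-\sum_j\sigma_jf(x_j)-U_0-\sum_j|z_j-\Delta_j|\\
&\ge-(a+b)N-\sum_j|z_j-\Delta_j| .
\end{align*}

The learner draws $j$ uniformly from $[N]$ and fixes all random bits. To
compute $h(x)$, it inserts $x$ into the training sequence at position $j$ and
returns $\hat y_j$, which does not depend on $y_j$. The training examples and
the test example together form an i.i.d.\ sequence, so
$\E[\corr_D(h)]=\frac1N\E\sum_jy_j\hat y_j$. Taking expectations in the last
display completes the proof.
\end{proof}

It remains to construct a procedure for which $a$ and $b$ are $O(\eps)$. Choose
a positive integer $K=O(k)$ with $\psi(K)\le\alpha\theta/4$. Let
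$\zeta=\eps/(c_5+3)$ and $N=\lceil K/\zeta^2\rceil$, and fix $x\in X^N$.

A {\em pattern} is a pair $(T,\omega)$, where $T\subseteq[N]$, $|T|=K$ and
$\omega\in\pmo^T$. There are at most $P=(2eN/K)^K$ patterns. Let $p(T,\omega)$
be the probability that $W$ achieves correlation at least $\theta$ on the
distribution of $(x_i,\omega_i)$ for a uniform $i\in T$. It has two properties.
\begin{itemize}
\item If $\omega$ agrees with some $f\in F$, then $p(T,\omega)\ge\alpha$, by the
definition of a weak learner.
\item For every $T$, some $\omega$ has $p(T,\omega)\le\alpha/4$. Indeed, by
Lemma~\ref{l:null} and Markov's inequality, the average of $p(T,\omega)$ over
$\omega$ is at most $\psi(K)/\theta$.
\end{itemize}

The procedure estimates each $p(T,\omega)$ from $R=O(\ln(P/\zeta))$ independent
runs of $W$. With probability at least $1-\zeta/2$, every estimate has error
less than $\alpha/4$. If $K<m$, it makes these calls separately for each
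pattern, at most $PR$ in all.

If $m\le K$, it shares calls between patterns. It draws
$\lceil2R(N/K)^m\rceil$ tuples uniformly from $[N]^m$. It then calls $W$, with
fresh random bits, on each tuple under each of the at most $2^m$ labelings of
the tuple's distinct indices. For the pattern $(T,\omega)$, it uses the first
$R$ tuples that lie in $T^m$, labeled according to $\omega$. These tuples are
independent and uniform on $T^m$. By a Chernoff bound, the probability that
some $T$ has fewer than $R$ of them is at most $Pe^{-R/4}\le\zeta/2$; in that
case the procedure returns $0$.

Call a pattern {\em plausible} if its estimate exceeds $\alpha/2$. If there is
a $T$ on which every pattern is plausible, the procedure returns $0$.
Otherwise, let $V$ be the set of $v\in\pmo^N$ all of whose restrictions to $K$
coordinates are plausible. The procedure returns
$\max_{v\in V}\sum_i\sigma_iv_i$, or $0$ if $V$ is empty.

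Whenever $V$ is used, it has VC dimension less than $K$, and it is constructed
without reference to $\sigma$. By~\eqref{e:rad}, we may take
$b=c_5\sqrt{K/N}\le c_5\zeta$ in Lemma~\ref{l:forecast}. With probability at
least $1-\zeta$, all of the estimates exist and are accurate. The two
properties above then show that $V$ is used, and that it contains
$(f(x_1),\ldots,f(x_N))$ for every $f\in F$. So we may take $B=1$ and
$a=2\zeta$. Lemma~\ref{l:forecast} now gives expected error at most
$\opt_D+(c_5+3)\zeta/2\le\opt_D+\eps$ from $N-1=O(k/\eps^2)$ examples.

Since $N/K=O(1/\eps^2)$ and $\min\{m,K\}=O(\mu)$, one run of the procedure
makes $k\,(1/\eps)^{O(\mu)}$ calls. To list $V$, extend its members one
coordinate at a time, discarding any prefix that has an implausible
restriction. By Sauer's lemma~\citep{sauer}, at most $(eN/K)^K$ prefixes of
each length survive, and each extension is checked against at most $(eN/K)^K$
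sets $T$. One run therefore takes time $m\,(1/\eps)^{O(k)}$. A prediction needs
$(k/\eps)^{O(1)}$ runs, and Theorem~\ref{t:exact} follows.

\section{Proof of Theorem~\protect\ref{t:poly}}

Both boosters choose weights for the examples by online gradient ascent, and
then clip a scaled average of the weak hypotheses, as in the work of
\citet{bchm}. We use nonnegative weights, which is what produces a
multiplicative guarantee.

\begin{lemma}
\label{l:hinge}
Let $\lambda\in(0,1]$. Suppose that, given any $q:X\times\pmo\to[0,1]$, we can
produce a random $h:X\to[-1,1]$ with
\[
\E_h\,\E_{(x,y)\sim D}\big[q(x,y)(\lambda-yh(x))\big]\le\beta .
\]
Let $q_1=1$. For $j=1,\ldots,T$, produce $h_j$ from $q_j$, and let
$q_{j+1}(x,y)$ be the point of $[0,1]$ nearest to
$q_j(x,y)+(\lambda-yh_j(x))/(2\sqrt T)$. Then $\bar h=\frac1T\sum_jh_j$
satisfies
\[
\E\big[\err_D(\clip(\bar h/\lambda))\big]\le\frac{\beta}{2\lambda}
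+\frac{1}{\lambda\sqrt T}.
\]
\end{lemma}
\begin{proof}
Fix $(x,y)$. Write $q_j=q_j(x,y)$, $u_j=\lambda-yh_j(x)$ and
$\eta=1/(2\sqrt T)$. Since $|u_j|\le2$, every $w\in[0,1]$ satisfies
$(q_{j+1}-w)^2\le(q_j-w)^2-2\eta u_j(w-q_j)+4\eta^2$. Summing over $j$ gives
$\sum_ju_j(w-q_j)\le2\sqrt T$. Maximizing over $w$, we get
\[
\big(\lambda-y\bar h(x)\big)_+\le\frac1T\sum_jq_ju_j+\frac2{\sqrt T}.
\]
The left side is at least $\lambda\big(1-y\,\clip(\bar h(x)/\lambda)\big)$.
Take expectations and divide by $2\lambda$.
\end{proof}

For a weight function $q$ with $\bar q=\E_D[q]>0$, let $D_q$ be the
distribution with density $q/\bar q$ with respect to $D$. Because $q\le1$,
\begin{equation}
\label{e:reweight}
\sup_{f\in F}\corr_{D_q}(f)\ge1-2\,\opt_D/\bar q .
\end{equation}
When $\bar q=0$, every $h$ meets the requirement of Lemma~\ref{l:hinge} for any
$\beta\ge0$, and we reuse the previous hypothesis.

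\subsection{Part (a)}

This part needs only the usual analysis of margins. We apply
Lemma~\ref{l:hinge} with $\lambda=\theta$ to the empirical distribution
$\hat D$ of the $n$ examples. Given $q$, call $W$ on $R$ independent samples
from $\hat D_q$, and keep the hypothesis $h$ with the largest correlation under
$\hat D_q$. By~\eqref{e:reweight}, with probability at least $1-\delta_0^R$,
this correlation is at least $\theta-2\gamma\,\opt_{\hat D}/\bar q$. We may thus
take $\beta=2\gamma\,\opt_{\hat D}+2\delta_0^R$. Since
$\E[\opt_{\hat D}]\le\opt_D$, the output has expected empirical error at most
\[
\frac\gamma\theta\,\opt_D+\frac{\delta_0^R}{\theta}+\frac1{\theta\sqrt T}.
\]

The function $\bar h$ lies in the convex hull of $H$, which has the same
Rademacher averages as $H$. The loss $(1-\clip(z/\theta))/2$ is a
$1/(2\theta)$-Lipschitz function of $z=y\bar h(x)$. By symmetrization, the
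contraction inequality~\citep{lt} and~\eqref{e:rad}, the expected error under
$D$ exceeds the expected empirical error by $O(\sqrt{d/n}/\theta)$. Taking
$R=O(\ln(2/(\theta\eps)))$, $T=O(1/(\theta\eps)^2)$ and
$n=O(d/(\theta\eps)^2)$ proves part (a).

\subsection{Part (b)}

We first remove the factor $\gamma$ from the weak learner's guarantee. This is
the step at which repeated reweighting would multiply $m$ by $1/\gamma^2$.
Instead, we use the weak learner's own fit as the potential in
Lemma~\ref{l:forecast}.

\begin{lemma}
\label{l:additive}
For every positive integer $N$ and every $\zeta\in(0,1)$, there is a learner
that, given $N-1$ examples from any $D$, produces a random $h:X\to[-1,1]$ with
\[
\E[\corr_D(h)]\ge\sup_{f\in F}\corr_D(f)-\rho
-\frac{2\psi(N)}{\alpha\gamma}-2\zeta .
\]
The function $h$ can be evaluated in time polynomial in $N$, $m$, $1/\gamma$
and $1/\zeta$.
\end{lemma}
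\begin{proof}
Given $x$ and $\sigma$, run $W$ on $R=\lceil(8/\alpha)\ln(2/(\gamma\zeta))\rceil$
independent samples from the distribution $D_\sigma$ of Lemma~\ref{l:null}. Let
$Z_1,\ldots,Z_R$ be the correlations of the outputs under $D_\sigma$, let $Z^*$
be the $\lceil\alpha R/2\rceil$-th largest of them, and return $NZ^*/\gamma$.

By a Chernoff bound, with probability at least
$1-e^{-\alpha R/8}\ge1-\gamma\zeta/2$, at least $\alpha R/2$ of the runs meet
the weak learning guarantee. Since $Z^*\ge-1$ always,
\[
\E[Z^*]\ge\gamma\sup_{f\in F}\corr_{D_\sigma}(f)-\eps_0-\gamma\zeta
\]
for every $\sigma$. On the other hand, $Z^*\le\frac{2}{\alpha R}\sum_j(Z_j)_+$,
so for a uniform $\sigma$, Lemma~\ref{l:null} gives $\E[Z^*]\le2\psi(N)/\alpha$.
Apply Lemma~\ref{l:forecast} with $B=1/\gamma$, $a=\rho+\zeta$ and
$b=2\psi(N)/(\alpha\gamma)$.
\end{proof}

In particular, error $\opt_D+\rho/2+\eps$ can be reached efficiently from
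$O(m/(\gamma\eps)+1/(\gamma\eps)^2)$ examples.

We now apply Lemma~\ref{l:hinge} to $D$ itself, with $\lambda=1-\rho$. Given
$q$, draw $n_0$ fresh examples, and keep each example $(x,y)$ with probability
$q(x,y)$. Let $N-1$ be the number kept. Given $N$, the kept examples are
independent draws from $D_q$, and we run the learner of Lemma~\ref{l:additive}
on them. Since $N-1\sim\Bin(n_0,\bar q)$, we have $\E[1/N]\le1/(n_0\bar q)$, and
hence $\bar q\,\E[\psi(N)]\le m/n_0+1/\sqrt{n_0}$. Multiplying the guarantee of
Lemma~\ref{l:additive} by $\bar q$ and using~\eqref{e:reweight}, we may take
\[
\beta=2\,\opt_D+\frac{2}{\alpha\gamma}
\left(\frac m{n_0}+\frac1{\sqrt{n_0}}\right)+2\zeta .
\]
Because $\lambda=\theta/\gamma$, the expected error is at most
\[
\frac\gamma\theta\,\opt_D
+\frac1{\alpha\theta}\left(\frac m{n_0}+\frac1{\sqrt{n_0}}\right)
+\frac\gamma\theta\left(\zeta+\frac1{\sqrt T}\right).
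\]
This is at most $(\gamma/\theta)\opt_D+\eps$ for $\zeta=\theta\eps/(4\gamma)$,
$T=\lceil1/\zeta^2\rceil$ and a suitable
$n_0=O(m/(\theta\eps)+1/(\theta\eps)^2)$. The total number of examples is
$Tn_0$. Each $h_j$ is determined by its stored examples and random bits, so
evaluating a weight or the final classifier takes at most $T$ evaluations of
the kind in Lemma~\ref{l:additive}. This proves part (b).

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(2001)]{blm}
S.~Ben-David, P.~M. Long, and Y.~Mansour.
Agnostic boosting. In {\em COLT}, 2001.

\bibitem[Blanc et~al.(2024)]{bhkt}
G.~Blanc, A.~Hayderi, C.~Koch, and L.-Y. Tan.
The sample complexity of smooth boosting and the tightness of the hardcore
theorem. In {\em FOCS}, 2024. arXiv:2409.11597.

\bibitem[Brukhim et~al.(2020)]{bchm}
N.~Brukhim, X.~Chen, E.~Hazan, and S.~Moran.
Online agnostic boosting via regret minimization. In {\em NeurIPS}, 2020.

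\bibitem[Cesa-Bianchi and Shamir(2011)]{cs}
N.~Cesa-Bianchi and O.~Shamir.
Efficient online learning via randomized rounding. In {\em NIPS}, 2011.

\bibitem[Cover(1965)]{cover}
T.~M. Cover.
Behavior of sequential predictors of binary sequences.
In {\em Transactions of the Fourth Prague Conference on Information Theory},
1965.

\bibitem[da~Cunha et~al.(2025)]{dhps}
A.~da~Cunha, M.~M. H{\o}gsgaard, A.~Paudice, and Y.~Sun.
Revisiting agnostic boosting. arXiv:2503.09384, 2025.

\bibitem[da~Cunha et~al.(2026)]{dhp}
A.~da~Cunha, M.~M. H{\o}gsgaard, and A.~Paudice.
Sample-near-optimal agnostic boosting with improved running time.
arXiv:2601.11265, 2026.

\bibitem[Etesami et~al.(2020)]{emm}
O.~Etesami, S.~Mahloujifar, and M.~Mahmoody.
Computational concentration of measure: Optimal bounds, reductions, and more.
In {\em SODA}, 2020.

\bibitem[Feldman(2010)]{feldman}
V.~Feldman.
Distribution-specific agnostic boosting.
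In {\em Innovations in Computer Science}, 2010.

\bibitem[Freund(1995)]{freund}
Y.~Freund.
Boosting a weak learning algorithm by majority.
{\em Information and Computation}, 121(2):256--285, 1995.

\bibitem[Gavinsky(2003)]{gavinsky}
D.~Gavinsky.
Optimally-smooth adaptive boosting and application to agnostic learning.
{\em Journal of Machine Learning Research}, 4:101--117, 2003.

\bibitem[Ghai and Singh(2024)]{gs24}
U.~Ghai and K.~Singh.
Sample-efficient agnostic boosting. In {\em NeurIPS}, 2024.

\bibitem[Ghai and Singh(2025)]{gs25}
U.~Ghai and K.~Singh.
Sample-optimal agnostic boosting with unlabeled data. In {\em ICML}, 2025.

\bibitem[Kalai and Kanade(2009)]{kk}
A.~T. Kalai and V.~Kanade.
Potential-based agnostic boosting. In {\em NIPS}, 2009.

\bibitem[Kalai et~al.(2008)]{kmv}
A.~T. Kalai, Y.~Mansour, and E.~Verbin.
On agnostic boosting and parity learning. In {\em STOC}, 2008.

\bibitem[Kothari and Livni(2018)]{kl}
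P.~K. Kothari and R.~Livni.
Improper learning by refuting. In {\em ITCS}, 2018. arXiv:1709.03871.

\bibitem[Larsen and Ritzert(2022)]{lr}
K.~G. Larsen and M.~Ritzert.
Optimal weak to strong learning. In {\em NeurIPS}, 2022.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand.
{\em Probability in Banach Spaces}. Springer, 1991.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer.
On the density of families of sets.
{\em Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Schapire(1990)]{schapire}
R.~E. Schapire.
The strength of weak learnability.
{\em Machine Learning}, 5(2):197--227, 1990.

\bibitem[Vadhan(2017)]{vadhan}
S.~Vadhan.
On learning vs.\ refutation. In {\em COLT}, pages 1835--1848, 2017.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
{\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\protect\ref{l:base}}
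\label{a:base}

Note that $J\ge13\ell$, and that the zero function is the average of the two
constant functions.

If $\gamma>1/4$, let $G$ consist of all $\ell$-simple functions, and let $G_a$
consist of $a$ and the two constants. Then $\gamma a$ is a convex combination
of $G_a$. No $\ell$-simple function takes both values $\ell+1$ times, so $G$
has VC dimension at most $2\ell+1\le32\gamma^2\ell+1$.

Suppose now that $\gamma\le1/4$. Let $p_0=e^{-32\gamma^2\ell-8}/(\ell+1)$. Let
$G$ consist of the two constants and $\lceil2J/p_0\rceil$ independent, uniformly
random functions from $[M]$ to $\pmo$. Its VC dimension is at most $\log_2|G|$,
which is bounded by an absolute constant times $\gamma^2\ell+\ln J$.

Fix an $\ell$-simple $a$ that equals $-b$ on a set $A$ of size $r\le\ell$, and
equals $b$ elsewhere. If $r=0$, the constants suffice. Otherwise let
$j=\lceil(1+4\gamma)r/2\rceil\le r$ and $\xi=2j/r-1$, so that
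$4\gamma\le\xi\le4\gamma+2/r$. Call a function {\em suitable} if it equals $-b$
at exactly $j$ points of $A$.

The value $j$ is a mode of $\Bin(r,j/r)$, so it has probability at least
$1/(r+1)$ under that distribution. The relative entropy of a coin with bias
$j/r$ with respect to a fair coin is at most $\xi^2$. A uniformly random
function is therefore suitable with probability
\[
\binom rj2^{-r}\ \ge\ \frac{e^{-r\xi^2}}{r+1}\ \ge\ p_0 ,
\]
where we used $r\xi^2\le32\gamma^2r+8/r$. By a Chernoff bound, at least $J$ of
the random functions are suitable, except with probability $e^{-J/4}$.

Let $G_a$ consist of the two constants and the first $J$ suitable random
functions, and let $v$ be the average of those $J$ functions. By symmetry, a
uniformly random suitable function has mean $-b\xi$ at each point of $A$, and
mean $0$ elsewhere. By Hoeffding's inequality, $v$ is within $\gamma g$ of these
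means at all $M$ points, except with probability $2Me^{-J\gamma^2g^2/2}$. Since
$2\gamma/\xi\le1/2$, the function
\[
\gamma b+\frac{2\gamma}{\xi}\,v
\]
is a convex combination of the constant $b$, the function $v$ and zero, and
hence of $G_a$. When $v$ is close to its means as above, this combination is
within $\gamma g$ of $-\gamma b$ on $A$, and within $\gamma g$ of $\gamma b$
elsewhere, as required.

There are at most $2(2M)^\ell$ choices of $a$. The probability that the
construction fails for at least one of them is at most
\[
2(2M)^\ell(2M+1)\,e^{-J\gamma^2g^2/4}\ \le\ (2M)^{\ell+3}(2M)^{-5\ell}\ <\ 1 ,
\]
so some choice of $G$ works for all of them. \qed

\end{document}
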